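# LAST-ITERATE RATES OF THE CYCLIC PROXIMAL POINT ALGORITHM FOR A FINITE FAMILY OF MINIMIZATION PROBLEMS WITH A COMMON SOLUTION IN HADAMARD SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cyclic proximal point algorithm with constant step is studied for $l$ proper, convex and lower semi-continuous functions with a common minimizer on an arbitrary Hadamard space. After $n$ cycles, the squared residual of every resolvent is $O(\log^2 n/n)$, and the error of each function at its proximal point is $O(\log^3 n/n)$. The rate $O(1/n)$ for the squared residuals, which holds for $l\le 2$, is shown to fail for every $l\ge 3$: already for three metric projections, the worst case over all Hadamard spaces is at least of order $\log n/n$. The exact power of the logarithm is not determined.

*2020 Mathematics Subject Classification:* 47J25, 47H09, 53C23, 90C25.

*Keywords:* Convex minimization, Hadamard space, proximal point algorithm, cyclic projections, last iterate, rate of convergence.

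## 1. Introduction

Let $(X,d)$ be a Hadamard space and let $g:X\to(-\infty,+\infty]$ be proper, convex and lower semi-continuous. The proximal point algorithm, which goes back to Martinet [12] and Rockafellar [14], minimizes $g$ by iterating the resolvent

$$J_\lambda^g(x)=\operatorname*{argmin}_{y\in X}\Big[g(y)+\frac1{2\lambda}d^2(x,y)\Big],\qquad \lambda>0 .$$

If $g$ has a minimizer, the error in $g$ after $n$ steps is $O(1/n)$. See Güler [10] for Hilbert spaces and Bačák [2] for Hadamard spaces.

For functions $g_1,\dots,g_l$ whose set $\Gamma$ of common minimizers is nonempty, one applies the resolvents $J_j=J_\lambda^{g_j}$ in turn:

$$x_{n+1}=Rx_n,\qquad R=J_l\circ\cdots\circ J_1. \tag{1.1}$$

Ariza-Ruiz, López-Acedo and Nicolae [1] studied the asymptotic regularity of such compositions. In 2020, Tang, Zhu, Chang, Liu and Li [16] combined $R$ with averaged versions $G_i,K$ of demicontractive mappings $T_i,S$:

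$$\begin{cases}u_n=Rx_n,\\ y_n=\beta_{n,0}u_n\oplus\big(\bigoplus_{i=1}^m\beta_{n,i}G_iu_n\big),\\ x_{n+1}=(1-\alpha_n)u_n\oplus\alpha_nKy_n.\end{cases} \tag{1.2}$$

Assuming demiclosedness, they obtained Δ-convergence to a common solution. A central step of their proof shows that each of the $l$ displacements within a cycle tends to zero, but it gives no rate.

This raises the question of how well $x_n$ solves *each* of the $l$ problems. The distance $d(x_n,\Gamma)$ need not tend to zero [10], so the natural measure is the residual $d(x_n,J_jx_n)$. When $g_j$ is the indicator function of a set $C_j$, this is $d(x_n,C_j)$. The squared residuals of (1.1) are summable, but they need not be monotone, so summability gives no rate for the last iterate.

For cyclic projections onto linear subspaces of a Hilbert space, Reich and Zalas [13] proved $d^2(x_n,C_j)=o(1/n)$ and showed that the exponent is optimal. Their proof uses the estimate $d(x_n,x_{n+1})=o(1/n)$ of Badea and Seifert [4]. For general convex sets they obtained $d^2(x_n,C_j)=o(n^{-1/2})$. Evron et al. [9] have Euclidean bounds of order $1/n$ for two sets and $n^{-1/2}$ for more. Cai and Diakonikolas [8] treat smooth or Lipschitz functions on Euclidean space with small steps. In Hadamard spaces, Lytchak and Petrunin [11] found three convex sets without a common point for which (1.1) is not even asymptotically regular.

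The aim of this paper is to determine the rate in Hadamard spaces up to one logarithmic factor. Put

$$\mathcal R_l(n)=\sup\ \max_{1\le j\le l}\frac{d^2(x_n,J_jx_n)}{d^2(x_0,\Gamma)},$$

where the supremum is over all Hadamard spaces and all sequences (1.1) with $\Gamma\ne\emptyset$ and $x_0\notin\Gamma$. A standard argument gives $\mathcal R_l(n)\le 4/n$ for $l\le2$. We prove that there are absolute constants $c,C>0$ such that, for all $l\ge3$ and all large $n$,

$$c\,\frac{\log n}{n}\ \le\ \mathcal R_l(n)\ \le\ C\,l^2\,\frac{\log^2n}{n}. \tag{1.3}$$

Thus the exponent of the linear theory holds in every Hadamard space, without compactness, smoothness or an error bound, while the rate $1/n$ itself fails from three functions on.

The upper bound cannot be reached by the method of [13], because in our setting $d(x_n,x_{n+1})$ can be of order $n^{-1/2}$ (Remark 4.6). We instead compare the orbit with all its dyadic time shifts. This also bounds the function values, and it applies to (1.2) with constant parameters when $T_i$ and $S$ are resolvents or metric projections. General demicontractive mappings are not covered. The lower bound uses singular spaces that depend on $n$, and a product of these gives a single slow orbit in a compact Hadamard space.

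## 2. Preliminaries

We write $(1-t)x\oplus ty$ for the point of the geodesic $[x,y]$ at distance $t\,d(x,y)$ from $x$. A *Hadamard space* is a complete geodesic space in which

$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y). \tag{2.1}$$

In such a space the distance is jointly convex [7], so

$$d^2\big((1-t)x\oplus ty,(1-t)x'\oplus ty'\big)\le(1-t)d^2(x,x')+td^2(y,y'). \tag{2.2}$$

The Cauchy–Schwarz inequality [6] takes the form

$$d^2(x,z)-d^2(y,z)\le d^2(x,z')-d^2(y,z')+2d(x,y)d(z,z'). \tag{2.3}$$

**Lemma 2.1.** ([7, Chapters II.1 and II.11]) *A local geodesic in a Hadamard space is a geodesic. A finite product of Hadamard spaces is a Hadamard space. If two Hadamard spaces are glued by an isometry between nonempty closed convex subsets, the result is a Hadamard space containing both isometrically.*

**Lemma 2.2.** ([3, inequality (13)]) *If $g$ is proper, convex and lower semi-continuous and $J=J^g_\lambda$, then for all $x,z\in X$,*

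$$2\lambda g(Jx)+d^2(x,Jx)+d^2(Jx,z)\le2\lambda g(z)+d^2(x,z). \tag{2.4}$$

Let $g_1,\dots,g_l$ be such functions, with a nonempty set $\Gamma$ of common minimizers. After subtracting constants, we may assume $\min g_j=0$.

**Definition 2.3.** A mapping $T:X\to X$ has *order* $h\ge0$, with *gauges* $e:X\to\mathbb R^m$ and $F:X\to[0,\infty)$, if for all $x,z\in X$ and $p\in\Gamma$,

$$d^2(Tx,p)\le d^2(x,p)-|e(x)|^2-F(x), \tag{2.5}$$

$$d^2(Tx,Tz)\le d^2(x,z)-|e(x)-e(z)|^2, \tag{2.6}$$

$$d^2(Tx,z)\le d^2(x,z)+F(z)-F(x)+2h|e(x)||e(z)|, \tag{2.7}$$

$$d^2(Tx,x)\le h|e(x)|^2. \tag{2.8}$$

The identity has order $0$, with zero gauges.

**Lemma 2.4.** (i) *The resolvent $J_j$ has order $1$, with $e(x)=d(x,J_jx)$ and $F(x)=2\lambda g_j(J_jx)$.*

*Suppose that $T_i$ has order $h_i$ with gauges $e_i,F_i$, for $i=1,2$. Then:*

(ii) *$T_2T_1$ has order $h_1+h_2$, with $e=(e_1,e_2\circ T_1)$ and $F=F_1+F_2\circ T_1$;*

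(iii) *for $\alpha\in(0,1)$, the mapping $(1-\alpha)T_1\oplus\alpha T_2$ has order $\max\{h_1,h_2\}$, with $e=(\sqrt{1-\alpha}\,e_1,\sqrt\alpha\,e_2)$ and $F=(1-\alpha)F_1+\alpha F_2$.*

*Proof.* (i) Write $J=J_j$. Inequality (2.8) is trivial, and (2.5) is (2.4) with $z=p$. By (2.3),

$$d^2(x,Jz)+d^2(Jx,z)\le d^2(x,z)+d^2(Jx,Jz)+2e(x)e(z). \tag{2.9}$$

By (2.4),

$$F(x)-F(z)+e(x)^2+d^2(Jx,Jz)\le d^2(x,Jz). \tag{2.10}$$

These two inequalities give (2.7). Adding (2.10) to its version with $x$ and $z$ interchanged, and then using (2.9), gives (2.6).

(ii) Put $T=T_2T_1$ and $h=h_1+h_2$. Inequalities (2.5) and (2.6) follow by addition. Let $s_1=\sqrt{h_1}|e_1(x)|$ and $s_2=\sqrt{h_2}|e_2(T_1x)|$, and define $t_1,t_2$ in the same way from $z$. Then $d(x,Tx)\le s_1+s_2\le\sqrt h\,|e(x)|$, which is (2.8). By (2.3),

$$\begin{aligned}d^2(Tx,z)-d^2(T_1x,z)&\le d^2(T_2T_1x,T_1z)-d^2(T_1x,T_1z)+2s_2t_1\\&\le F_2(T_1z)-F_2(T_1x)+2s_2t_2+2s_2t_1 .\end{aligned}$$

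Add (2.7) for $T_1$ and use $s_1t_1+s_2t_2+s_2t_1\le(s_1+s_2)(t_1+t_2)$. This proves (2.7) for $T$.

(iii) All four inequalities follow from (2.2). For (2.7) one also uses the Cauchy–Schwarz inequality in $\mathbb R^2$. □

In particular, (2.6) shows that $x\mapsto d(x,J_jx)$ is $1$-Lipschitz.

## 3. Main results

The following assumptions and notation are used in this section:

(1) $X$ is a Hadamard space and $\lambda>0$;

(2) $g_1,\dots,g_l:X\to(-\infty,+\infty]$ are proper, convex and lower semi-continuous, and $\Gamma=\bigcap_j\operatorname{argmin}g_j\neq\emptyset$;

(3) $x_0\in X$, $D=d(x_0,\Gamma)$ and $L_n=1+\lceil\log_2(n+1)\rceil$.

**Theorem 3.1.** *Let $\{x_n\}$ be generated by (1.1), and put $x_n^0=x_n$ and $x_n^j=J_jx_n^{j-1}$. Then for every $n\ge0$,*

$$\sum_{j=1}^ld^2(x_n^{j-1},x_n^j)\le\frac{l\,L_n^2D^2}{n+1},\qquad \max_{j}d^2(x_n,J_jx_n)\le\frac{l^2L_n^2D^2}{n+1}, \tag{3.1}$$

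$$\sum_{j=1}^l\big(g_j(x_n^j)-\min g_j\big)\le\frac{2l^2L_n^3D^2}{\lambda(n+1)}. \tag{3.2}$$

*Proof.* Assume $\min g_j=0$. By Lemma 2.4, $R$ has order $l$, and its gauges at $x_n$ are

$$e_n=\big(d(x_n^{j-1},x_n^j)\big)_{j=1}^l,\qquad F_n=2\lambda\sum_{j=1}^lg_j(x_n^j).$$

Summing (2.5) and minimizing over $p\in\Gamma$, we get

$$\sum_{i\ge0}\big(|e_i|^2+F_i\big)\le D^2. \tag{3.3}$$

(I) We first show that the squared displacement over $k$ cycles grows only linearly in $k$:

$$d^2(x_{n+k},x_n)\le\frac{2lkD^2}{n+1},\qquad k\ge1. \tag{3.4}$$

Apply (2.7) with $z=x_m$ and $x=x_m,\dots,x_{m+k-1}$, and add. This gives

$$d^2(x_{m+k},x_m)\le\sum_{i=m}^{m+k-1}\big(F_m-F_i+l|e_m|^2+l|e_i|^2\big). \tag{3.5}$$

Drop the terms $-F_i$ and sum over $m\ge0$. By (3.3), $\sum_md^2(x_{m+k},x_m)\le2lkD^2$. The terms of this series are nonincreasing by (2.6), so (3.4) follows.

(II) We now estimate $e_n$. Summing (2.6) along the pairs $(x_{i+k},x_i)$, $i\ge n$, and using (3.4), we obtain

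$$\sum_{i\ge n}|e_{i+k}-e_i|^2\le\frac{2lkD^2}{n+1}.$$

Put $A_k=\frac1k\sum_{i=n}^{n+k-1}e_i$. By the Cauchy–Schwarz inequality,

$$|A_{2k}-A_k|=\frac1{2k}\Big|\sum_{i=n}^{n+k-1}(e_{i+k}-e_i)\Big|\le D\sqrt{\frac{l}{2(n+1)}},$$

and this bound does not depend on $k$. Moreover $|A_k|\le D/\sqrt k$ by (3.3). Take $r=L_n-1$, so that $2^r\ge n+1$. Then

$$|e_n|=|A_1|\le|A_{2^r}|+\sum_{i=0}^{r-1}|A_{2^{i+1}}-A_{2^i}|\le L_nD\sqrt{\frac l{n+1}}. \tag{3.6}$$

(III) We estimate $F_n$ by the suffix averaging argument of Shamir and Zhang [15]. Put $n_0=\lfloor n/2\rfloor$ and $\tau=4l^2L_n^2D^2/(n+1)$. By (3.6), $l|e_m|^2+l|e_i|^2\le\tau$ whenever $n_0\le m,i\le n$. Let $B_k$ be the mean of $F_{n-k+1},\dots,F_n$. For $1\le k\le n-n_0$, inequality (3.5), applied to $d^2(x_{n+1},x_{n-k})\ge0$, gives $k(B_k-F_{n-k})\le(k+1)\tau$. Hence

$$B_k-B_{k+1}=\frac{B_k-F_{n-k}}{k+1}\le\frac\tau k .$$

Since $\sum_{k=1}^n1/k\le L_n-1$, it follows from (3.3) that

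$$F_n=B_1\le B_{n-n_0+1}+\tau(L_n-1)\le\frac{2D^2}{n+1}+\tau(L_n-1)\le\tau L_n. \tag{3.7}$$

(IV) Estimate (3.7) is (3.2), and (3.6) is the first part of (3.1). Finally,

$$d(x_n,J_jx_n)\le d(x_n,x_n^{j-1})+d(x_n^{j-1},x_n^j)\le\sqrt l\,|e_n|,$$

which gives the second part of (3.1). □

**Theorem 3.2.** *Let $T$ be formed from the identity and $J_1,\dots,J_l$ by finitely many compositions and combinations $(1-\alpha)T'\oplus\alpha T''$ with constant weights $\alpha\in(0,1)$. Suppose that every $J_j$ occurs, and let $x_{n+1}=Tx_n$. Then for all $j$ and $n$,*

$$d^2(x_n,J_jx_n)\le\frac{ML_n^2D^2}{n+1},\qquad g_j(J_jx_n)-\min g_j\le\frac{ML_n^3D^2}{\lambda(n+1)},$$

*where $M$ depends only on the formula defining $T$ and on its weights.*

*Proof.* Assume $\min g_j=0$. Let $y_\nu\mapsto J_{j(\nu)}y_\nu$ be the resolvent evaluations made in computing $Tx_n$, and put $s_\nu=d(y_\nu,J_{j(\nu)}y_\nu)$. By Lemma 2.4, $T$ has some order $h\ge1$, and

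$$|e(x_n)|^2=\sum_\nu w_\nu s_\nu^2,\qquad F(x_n)=2\lambda\sum_\nu w_\nu\, g_{j(\nu)}(J_{j(\nu)}y_\nu).$$

Here $h$ and the numbers $w_\nu>0$ depend only on the formula and its weights. Steps (I)–(III) above use only (2.5)–(2.7), so (3.6) and (3.7) hold with $h$ in place of $l$.

By induction on the formula, every intermediate point lies within $s=\sum_\nu s_\nu$ of $x_n$. Choose $\nu$ with $j(\nu)=j$. Then $d(x_n,J_jx_n)\le 2s$, and the definition of the resolvent gives $2\lambda g_j(J_jx_n)\le2\lambda g_j(J_jy_\nu)+s^2$. Both estimates follow. □

Theorem 3.2 covers (1.2) with constant parameters when $T_i$ and $S$ are resolvents or metric projections. The corresponding functions are added to the family, and finite sums $\bigoplus$ are read as iterated two-point combinations.

**Remark 3.3.** For $l\le2$ the logarithms are removed by the usual monotonicity of alternating minimization (cf. [5], [9]). Take $g_2=0$ if $l=1$. Let $y_0=x_0,y_1,y_2,\dots$ be the successive half-steps. Let $v_k$ be $2\lambda$ times the error at $y_k$ of the function just used, and put $V_k=v_{k-1}+v_k+d^2(y_{k-1},y_k)$ for $k\ge2$. Comparing the minimizer $y_{k+1}$ with $y_{k-1}$ gives $V_{k+1}\le V_k$. By (3.3), $\sum_kV_{2k}\le D^2$. Hence $V_{2n}\le D^2/n$, and step (IV) gives $\mathcal R_l(n)\le4/n$.

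## 4. Some lower bounds in Hadamard spaces

By a *reflection* of a finite-dimensional Euclidean space we mean a linear isometry $\rho$ with $\rho^2=I$. Indices $j\in\{1,2,3\}$ are read modulo $3$.

We first show that three projections can carry out any three reflections, provided the reflections move the current point by only a small fraction of the step length. We then use reflections to make a step in another factor grow slowly. The steps that have grown support further reflections, and this process is repeated.

The twisted cone in step (I) below is a variant of the one used by Lytchak and Petrunin [11].

**Lemma 4.1.** *There are absolute constants $\theta\in(0,\pi/2)$ and $c_0>0$ with the following property. Let $u,v\in\mathbb R^2$ be unit vectors at angle $\theta$, let $\rho_1,\rho_2,\rho_3$ be reflections of a Euclidean space $H$, and define convex cones*

$$\Pi_j=\big\{(su+tv,x)\in\mathbb R^2\times H:\ s,t\ge0,\ \ \max\{|x-\rho_{j-1}x|,|x-\rho_jx|\}\le c_0(s+t)\big\}.$$

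*Then there are a proper Hadamard space $Y$ and isometric embeddings $\iota_j:\Pi_j\to Y$ such that*

$$\iota_j(tv,x)=\iota_{j+1}(tu,\rho_jx) \tag{4.1}$$

*whenever both sides are defined.*

*Proof.* (I) We begin with one reflection $\rho$. Let $E$ be its $(-1)$-eigenspace. Let $\Sigma$ be the abstract flat sector of angle $9\pi/4$, with polar coordinates $w=(r,\varphi)$. Divide it into consecutive planar sectors $\Sigma_1,\Sigma_2,\Sigma_3$ of angle $3\pi/4$. Let $\mu$ be the function that is linear on each $\Sigma_i$ and equals $r$ on its two sides. Then $r\le\mu\le3r$. Each set

$$W_i=\{(w,x)\in\Sigma_i\times E:\ |x|\le\mu(w)/6\}$$

is a convex Euclidean cone, and its points $y$ satisfy $|y|\le\frac{\sqrt5}2r\le\frac98r$. Let $W$ be the length space obtained by gluing consecutive cones along their common faces and identifying $((r,9\pi/4),x)$ with $((r,0),-x)$.

We claim that $W$ is a Hadamard space containing each $W_i$ isometrically. Cut $W$ along one of the two gluing faces of $W_i$, and along the slice at angular distance $9\pi/8$ from that face. Each half consists of two convex cones glued along a face, so it is a Hadamard space. One half contains $W_i$.

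On either half, measure $\varphi\in[0,9\pi/8]$ from one end, and send $y$ to the point of the plane with polar coordinates $(|y|,8\varphi/9)$. The gradients of $|y|$ and $\varphi$ are orthogonal and have norms $1$ and $1/r$. Since $|y|\le 9r/8$, this map is $1$-Lipschitz. It sends the two end slices to opposite rays, so points $y,y'$ on different end slices are at distance $|y|+|y'|$. The union of the end slices is therefore closed and convex, and it is isometric to the two slices joined at their vertices. Lemma 2.1 now proves the claim.

Put $Y_\rho=\mathbb R\times W\times E^\perp$. We write its points as $(a,x)$, where $a=(h,w)\in\mathbb R\times\Sigma$, $x\in H$ and $|x-\rho x|\le\mu(w)/3$.

(II) For $b>0$, consider the points

$$w_0=(b,0),\quad w_1=(1,3\pi/4),\quad w_2=(1,3\pi/2),\quad w_3=(b,9\pi/4)$$

of $\Sigma$. As $b\to\infty$, the angle $w_0w_1w_2$ tends to $\pi/4+\pi/8$. Fix $b$ so that this angle exceeds $\pi/3$.

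For $\varepsilon>0$, let $n_i$ be the unit vector in the direction $(1,\varepsilon w_i)$. Let $A_i\subset\mathbb R\times\Sigma_i$ be the planar sector spanned by $n_{i-1}$ and $n_i$. Let $\alpha$ be the dihedral angle between $A_1$ and $A_2$. By symmetry it is also the angle between $A_2$ and $A_3$. As $\varepsilon\to0$, the opening angles of the $A_i$ tend to $0$, and $\alpha$ tends to the angle $w_0w_1w_2$. Fix $\varepsilon$ so that the opening angles are less than $\pi/4$ and $\alpha>\pi/3$.

Let $\theta$ be twice the common opening angle of $A_1$ and $A_3$. There is an absolute constant $c'>0$ with $\mu(w)\ge c'|a|$ on $A_1\cup A_3$. Put $c_0=c'/(3\sqrt2)$.

(III) Let $Z\subset\mathbb R^3$ be the convex cone spanned by unit vectors $m_1,m_2,m_3$ whose mutual angles equal the opening angle of $A_2$. Its dihedral angles have a common value $\gamma\ge\pi/3$. For each $j$, glue $Y_{\rho_j}$ to $Z\times H$ along the closed convex set of all points of $Y_{\rho_j}$ with $a\in A_2$. The gluing map is linear, sends $n_2$ to $m_j$ and $n_1$ to $m_{j+1}$, and preserves $x$. By Lemma 2.1 the result $Y$ is a Hadamard space. It is proper, being a finite union of closed finite-dimensional cones.

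Bisect the sector spanned by $u$ and $v$. Identify its first half with $A_1$ in $Y_{\rho_{j-1}}$, sending $u$ to $n_0$. Identify its second half with $A_3$ in $Y_{\rho_j}$, sending $v$ to $n_3$. In both cases leave $x$ unchanged. Since $s+t\le\sqrt2\,|su+tv|$, these maps are defined on the corresponding halves of $\Pi_j$. They agree over the bisector, which is sent to the ray of $m_j$. This defines $\iota_j$. Relation (4.1) holds because $(tn_3,x)=(tn_0,\rho_jx)$ in $Y_{\rho_j}$.

(IV) The map $\iota_j$ is isometric on each half of $\Pi_j$. By Lemma 2.1 and continuity, it remains to show that it does not decrease distances near a point that is sent to $(tm_j,x)$ with $t>0$.

A small ball about $(tm_j,x)$ meets only $Y_{\rho_{j-1}}$, $Z\times H$ and $Y_{\rho_j}$. In each of them use cylindrical coordinates about the axis $m_j$, with height $h$ and radius $r$. Define an angular coordinate $\Phi$ as follows:

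- in $Y_{\rho_{j-1}}$, it is minus the unsigned angle from $A_2$;
- in $Z\times H$, it is the angle from the face glued to $Y_{\rho_{j-1}}$;
- in $Y_{\rho_j}$, it is $\gamma$ plus the unsigned angle from $A_2$.

These definitions agree on the glued sets. Since $2\alpha+\gamma>\pi$, the map

$$\big(h,\ r\exp(i\pi\Phi/(2\alpha+\gamma)),\ x\big)\in\mathbb R\times\mathbb C\times H$$

does not increase lengths in the ball. The two halves of $\iota_j(\Pi_j)$ have $\Phi=-\alpha$ and $\Phi=\gamma+\alpha$, so they are sent to opposite half-planes in $\mathbb R\times\mathbb C$. Thus the composition of this map with $\iota_j$ is locally isometric, as required. □

**Lemma 4.2.** *Let $\{a_n\},\{b_n\}$ be finite families in a real Hilbert space with $\langle a_n,a_m\rangle=\langle b_n,b_m\rangle$, and suppose that the $a_n$ are linearly independent. Let $\{\xi_n\},\{\eta_n\}$ be families in another real Hilbert space such that $\langle a_n,b_m\rangle+\langle\xi_n,\eta_m\rangle$ is symmetric in $n,m$. Then some Euclidean space containing all $a_n,b_n$ has reflections with $\rho_3\rho_2\rho_1a_n=b_n$ and*

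$$\operatorname{diam}\{a_n,\rho_1a_n,\rho_2\rho_1a_n,b_n\}\le|a_n-b_n|+2\big(|\xi_n|^2+|\eta_n|^2\big)^{1/2}\quad\text{for all }n.$$

*Proof.* We may assume that both spaces are finite-dimensional. On $V=\operatorname{span}\{a_n\}$ define linear maps by

$$Ua_n=b_n,\qquad B_1a_n=(\xi_n,\eta_n,0),\qquad B_2a_n=(\eta_n,0,\xi_n).$$

Then $U$ is an isometry and $B_1^*B_1=B_2^*B_2$. Put $M=(I+B_1^*B_1)^{-1/2}$. The following maps are isometries of $V$ into a common Euclidean space:

$$U_0z=(z,0),\quad U_1z=(Mz,B_1Mz),\quad U_2z=(UMz,B_2Mz),\quad U_3z=(Uz,0).$$

We have $U_0^*U_1=U_2^*U_3=M$, and $U_1^*U_2$ is symmetric by hypothesis. Hence the ranges of $U_{j-1}-U_j$ and $U_{j-1}+U_j$ are orthogonal. Let $\rho_j$ be $-I$ on the first range and $I$ on its orthogonal complement. Then $\rho_jU_{j-1}=U_j$. Finally, $1-(1+t)^{-1/2}\le t/2$ for $t\ge0$, so

$$|U_1z-U_0z|^2=|U_3z-U_2z|^2=2\langle(I-M)z,z\rangle\le|B_1z|^2 .$$

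The triangle inequality gives the bound on the diameter. □

From now on we put

$$\kappa=\cos^3\theta,\qquad c_1=c_0\cos^2\theta,\qquad \mathcal N=\{-N-2,\dots,-1\},$$

where $N$ is a positive integer.

**Lemma 4.3.** *There is an absolute constant $K$ with the following property. Let $\Lambda\ge1$, let $S$ be a nonempty finite subset of $\{2^{-1},2^{-2},\dots\}$, and put*

$$q_n=\frac1{|S|}\sum_{\sigma\in S}e^{-\sigma|n|},\qquad n\in\mathbb Z .$$

*Then some Euclidean space has reflections $\rho_1,\rho_2,\rho_3$ and vectors $a_n$, $n\in\mathcal N$, such that, with $b_n=\rho_3\rho_2\rho_1a_n$:*

(i) *$(\kappa q_{n-1}-q_n)q_m+\langle b_{n-1}-a_n,a_m\rangle=0$ whenever $n-1,n,m\in\mathcal N$;*

(ii) *$|a_n|^2+q_n^2\le K\Lambda/\min S$;*

(iii) *for $z\in\{a_n,\rho_1a_n,\rho_2\rho_1a_n,b_n\}$ and $j=1,2,3$,*

$$|z-\rho_jz|^2\le K\Big(\frac\Lambda{|S|}+\Lambda q_n(1-q_n)+\frac{q_n}\Lambda\Big).$$

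*Proof.* All implied constants in this proof are absolute.

(I) Put $p_n=q_{n+1}-\kappa q_n$. For $n\in\mathbb Z$, define a square-summable vector with four blocks:

$$a_n=\Big(\sqrt\Lambda\,q_n;\ \ \sqrt{\Lambda+1}\,(q_{n+k})_{k\ne0};\ \ \sqrt{1-\kappa^2}\,(q_{n+k})_{k\ge0};\ \ \sqrt{1+\Lambda^{-1}}\,(p_{n+k})_{k\ge0}\Big).$$

Let $\phi=(\Lambda^{-1/2};0;0;0)$ and $b_n=a_{n+1}+p_n\phi$. Since $\langle\phi,a_m\rangle=q_m$, identity (i) holds.

Put

$$\gamma(n,m)=(1-\kappa^2)q_nq_m+(1+\Lambda^{-1})p_np_m,$$

$$G(n,m)=\langle a_n,a_m\rangle+q_nq_m=(\Lambda+1)\sum_{k\in\mathbb Z}q_{n+k}q_{m+k}+\sum_{k\ge0}\gamma(n+k,m+k).$$

Then $G(n,m)=G(n+1,m+1)+\gamma(n,m)$. Expanding the inner products gives

$$\langle b_n,b_m\rangle=G(n+1,m+1)-\kappa^2q_nq_m+(1+\Lambda^{-1})p_np_m=\langle a_n,a_m\rangle,$$

$$\langle a_n,b_m\rangle=G(n,m+1)-\kappa q_nq_m. \tag{4.2}$$

Write $G(n,m)=\Theta(n-m)-P(n,m)$, where $P(n,m)=\sum_{k\le-1}\gamma(n+k,m+k)$ and $\Theta$ is obtained from $G$ by extending its last sum over $\mathbb Z$. We symmetrize the two parts separately.

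(II) The Fourier transform of $q$ is

$$\hat q(t)=\frac1{|S|}\sum_{\sigma\in S}\frac{\sinh\sigma}{\cosh\sigma-\cos t}>0 .$$

Thus the translates of $q$ are linearly independent, and so are the $a_n$. For $0<t\le\pi$, each summand is $O(\sigma/(\sigma^2+t^2))$. Since $S$ consists of distinct powers of two, $\sum_{\sigma\in S}\sigma t/(\sigma^2+t^2)\le4$. Hence $t\hat q(t)=O(1/|S|)$. As $\int_0^\pi\hat q=\pi q_0=\pi$, we get $\int_0^\pi t\hat q(t)^2dt=O(1/|S|)$.

By Parseval's identity, $\Theta(n)=\int_0^\pi\cos(nt)\,\psi(t)\,dt$, where $0\le\psi=O(\Lambda\hat q^2)$. Therefore

$$\int_0^\pi t\,\psi(t)\,dt=O(\Lambda/|S|). \tag{4.3}$$

Assertion (ii) follows from $G(n,n)\le\Theta(0)=O(\Lambda\sum_kq_k^2)=O(\Lambda/\min S)$.

In $L^2((0,\pi),\sin t\,\psi(t)\,dt)$, put $\xi_n'=-\sqrt2\sin nt$ and $\eta_n'=\sqrt2\cos nt$. The identity

$$\cos(n-m-1)t-2\sin nt\,\cos mt\,\sin t=\cos(n-m)t\,\cos t-\sin(n+m)t\,\sin t$$

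shows that $\Theta(n-m-1)+\langle\xi_n',\eta_m'\rangle$ is symmetric. By (4.3), $|\xi_n'|^2+|\eta_n'|^2=O(\Lambda/|S|)$.

(III) Give $S$ the uniform probability measure, and put $f_n(\sigma)=e^{\sigma n}$ for $n\in\mathcal N$. Then $0\le f_n\le1$, and $f_n$ has mean $q_n$. Summing geometric series gives, for $n,m\in\mathcal N$,

$$P(n,m+1)-P(m,n+1)=\langle f_n,Af_m\rangle_{L^2(S)},$$

where $A$ is the integral operator with kernel

$$A(\sigma,\tau)=\Big[1-\kappa^2+(1+\Lambda^{-1})(e^\sigma-\kappa)(e^\tau-\kappa)\Big]\frac{e^\tau-e^\sigma}{e^{\sigma+\tau}-1}.$$

The kernel is antisymmetric and bounded in absolute value by $7$. Hence $A^*=-A$ and $\|A\|\le7$. Put

$$\xi_n''=\sqrt\Lambda\,(f_n-q_n\mathbf 1),\qquad\eta_n''=\frac1{2\sqrt\Lambda}A(f_n+q_n\mathbf 1).$$

Since $A^*=-A$, we have $\langle\xi_n'',\eta_m''\rangle-\langle\xi_m'',\eta_n''\rangle=\langle f_n,Af_m\rangle$. Thus $-P(n,m+1)+\langle\xi_n'',\eta_m''\rangle$ is symmetric. From $\|f_n\|^2\le q_n$ we also get

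$$|\xi_n''|^2\le\Lambda q_n(1-q_n),\qquad|\eta_n''|^2\le49q_n/\Lambda .$$

(IV) By (4.2), Lemma 4.2 applies with $\xi_n=(\xi_n',\xi_n'')$ and $\eta_n=(\eta_n',\eta_n'')$. By (4.3),

$$|a_n-a_{n+1}|^2\le2\Theta(0)-2\Theta(1)=O(\Lambda/|S|).$$

For $n\le-1$ we have $|p_n|\le2q_n$, so $|a_{n+1}-b_n|^2\le4q_n/\Lambda$. Therefore the squared diameter of $\{a_n,\rho_1a_n,\rho_2\rho_1a_n,b_n\}$ has the order stated in (iii). Each $\rho_j$ maps some point of this set into the set, so it moves every point of the set by at most twice the diameter. This proves (iii). □

**Theorem 4.4.** *There are absolute constants $c>0$ and $N_0$ with the following property. For every $N\ge N_0$ there exist a proper Hadamard space $X$, compact convex sets $C_1,C_2,C_3\subset X$ with $\Gamma=C_1\cap C_2\cap C_3\ne\emptyset$, and a point $x_0\notin\Gamma$, such that the cyclic projections $x_{n+1}=P_{C_3}P_{C_2}P_{C_1}x_n$ satisfy*

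$$d^2(x_N,C_1)\ge c\,\frac{\log N}{N}\,d^2(x_0,\Gamma).$$

*Proof.* (I) We choose the parameters. Fix an integer $\Lambda\ge\max\{1,16K/c_1^2\}$. Put $r=\Lambda^2$, and $h_k=2^{k/r}$ for $k\in\mathbb Z$. Both $\Lambda$ and $r$ are absolute constants. Let $I$ be the largest positive integer with

$$\sum_{i=1}^I\lceil h_ih_I\rceil\le\tfrac12\log_2N .$$

The sum is comparable to $h_I^2$. So for large $N$ the integer $I$ exists, and $h_I^2$ is comparable to $\log N$.

Choose disjoint sets $S_1,\dots,S_I$ of powers of two in $[N^{-1/2},1/2]$, with $|S_i|=\lceil h_ih_I\rceil$ and $\max S_i<\min S_{i+1}$. For each $S_i$, Lemma 4.3 gives numbers $q_n^i$, a space $H_i$ with three reflections, and vectors $a_n^i,b_n^i$. Put $q^i_n=0$ for $i\notin\{1,\dots,I\}$. Since $\min S_{i+1}\ge2\max S_i$,

$$q_n^{i+1}\le(q_n^i)^2,\qquad i\ge1. \tag{4.4}$$

Let $H=\bigoplus_iH_i$, let $\rho_j$ be the direct sum of the $j$-th reflections, and let $Y$ be given by Lemma 4.1.

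For $1-r\le k\le I$ and $n\in\mathcal N$, let $z_n^{k,0}\in H$ have $i$-th component $r^{-1/2}h_ia_n^i$ if $k<i\le k+r$, and zero otherwise. Each $i\in\{1,\dots,I\}$ is used for exactly $r$ values of $k$. Put $z_n^{k,j}=\rho_jz_n^{k,j-1}$ for $j=1,2,3$, where these superscripts are not reduced modulo $3$.

Let $\omega=1-1/N$, which exceeds $\kappa$ for large $N$. Define positive numbers $\delta_k,\delta,\tau$ by

$$\delta_k^2=\frac{2K\Lambda h_k}{c_1^2h_I}+\mathbf 1_{\{k\le0\}},\qquad\delta^2=2\sum_{k=1-r}^I\delta_k^2,\qquad\tau^2=N\delta^2(\omega-\kappa),$$

and put

$$Q_n^{k,\pm}=\delta_k\omega^n\pm\frac{h_kq_n^k}{\sqrt2}.$$

Then $\delta=O(1)$, and $1\le\omega^n=O(1)$ on $\mathcal N$.

(II) We show that for $z\in\{z_n^{k,0},\dots,z_n^{k,3}\}$ and every $j$,

$$|z-\rho_jz|\le c_1Q_n^{k,+}. \tag{4.5}$$

This is trivial for $k=I$, where $z=0$. Otherwise let $i$ range over $\max\{k,0\}<i\le\min\{k+r,I\}$, and let $\bar q$ be the value of $q_n^i$ at the least such $i$. We have $h_i\le2h_k$ and $h_i^2/|S_i|\le2h_k/h_I$. By (4.4),

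$$\sum_iq_n^i\le r\bar q,\qquad\sum_iq_n^i(1-q_n^i)\le\sum_i(q_n^i-q_n^{i+1})\le\bar q .$$

Therefore Lemma 4.3(iii) gives

$$|z-\rho_jz|^2\le\frac{2K\Lambda h_k}{h_I}+4Kh_k^2\Big(\frac\Lambda r+\frac1\Lambda\Big)\bar q\le\frac{2K\Lambda h_k}{h_I}+\frac{c_1^2}2h_k^2\bar q .$$

If $k\ge1$, then $\bar q\le(q_n^k)^2$. If $k\le0$, then $h_k^2\bar q\le1$. In both cases (4.5) follows.

(III) We define the space and the sets. Choose unit vectors $v_1,v_2,v_3\in\mathbb R^3$ with mutual angles $\theta$. Let $\iota_j':\mathbb R^2\to\mathbb R^3$ be the linear isometry with $u\mapsto v_{j-1}$ and $v\mapsto v_j$. Put

$$X=\mathbb R\times\prod_{k=1-r}^I(Y\times\mathbb R^3),\qquad\widehat\Pi_j=\mathbb R\times\prod_{k=1-r}^I(\Pi_j\times\mathbb R^2).$$

The maps $\iota_j,\iota_j'$ induce an isometric embedding $\hat\iota_j$ of the Euclidean convex cone $\widehat\Pi_j$ into $X$. The point $o=\hat\iota_j(0)$ does not depend on $j$. For $j=1,2,3$ and $n\in\mathcal N$, put $t_j=\cos^{j-1}\theta$ and

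$$\begin{aligned}y_n^j&=\hat\iota_j\Big(\tau\omega^n,\ \big(t_jQ_n^{k,+}v,\ z_n^{k,j-1},\ t_jQ_n^{k,-}v\big)_k\Big)\\&=\hat\iota_{j+1}\Big(\tau\omega^n,\ \big(t_jQ_n^{k,+}u,\ z_n^{k,j},\ t_jQ_n^{k,-}u\big)_k\Big).\end{aligned} \tag{4.6}$$

Both expressions are defined by (4.5), because $c_1\le c_0t_j$. They agree by (4.1).

Let $C_j$ be the convex hull of $o$ and the points $y_n^j$, $n\in\mathcal N$. It is the image under $\hat\iota_j$ of a compact convex polytope, and $o\in\Gamma$.

(IV) We show that

$$P_{C_1}y_{n-1}^3=y_n^1,\qquad P_{C_2}y_n^1=y_n^2,\qquad P_{C_3}y_n^2=y_n^3 \tag{4.7}$$

whenever the indices lie in $\mathcal N$. In each case the point and the set lie in the same $\hat\iota_j(\widehat\Pi_j)$. It therefore suffices to check, in the coordinates of $\widehat\Pi_j$, that the step is orthogonal to every $y_m^j$.

For $j=2,3$, the only nonzero components of $y_n^{j-1}-y_n^j$ are multiples of $u-(\cos\theta)v$, which is orthogonal to $v$. For $j=1$, the mixed terms coming from $Q^{k,+}$ and $Q^{k,-}$ cancel, and we find

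$$\begin{aligned}\langle y_{n-1}^3-y_n^1,\,y_m^1\rangle={}&\big[\tau^2(1-\omega)+\delta^2(\kappa-\omega)\big]\omega^{n-1+m}\\&+\sum_{i=1}^Ih_i^2\big[(\kappa q_{n-1}^i-q_n^i)q_m^i+\langle b_{n-1}^i-a_n^i,a_m^i\rangle\big].\end{aligned}$$

This vanishes by the choice of $\tau$ and Lemma 4.3(i). Thus (4.7) holds.

(V) Take $x_0=y_{-N-2}^3$. By Lemma 4.3(ii) and $|b_n^i|=|a_n^i|$,

$$d^2(x_0,\Gamma)\le d^2(x_0,o)=O\Big(\tau^2+\delta^2+\sqrt N\sum_{i=1}^Ih_i^2\Big)=O(N).$$

By (4.7), $x_N=y_{-2}^3$ and $P_{C_1}x_N=y_{-1}^1$. Considering only the factor $k=I$, and using $q_{-2}^I\ge e^{-1}$, we obtain

$$d(x_N,C_1)\ge\big|\cos^2\theta\;Q_{-2}^{I,+}u-Q_{-1}^{I,+}v\big|\ge\frac{\sin\theta\cos^2\theta}{\sqrt2\,e}\,h_I .$$

In particular $x_0\notin\Gamma$. Since $h_I^2$ is comparable to $\log N$, the theorem follows. □

Projections are the resolvents of indicator functions, and for $l>3$ we may add zero functions. Thus Theorems 3.1 and 4.4 prove (1.3). The rate $1/n$ also fails along a single orbit.

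**Theorem 4.5.** *Let $\varepsilon_n>0$ and $\varepsilon_n\to0$. There exist a compact Hadamard space, three closed convex subsets with a common point, and an orbit of cyclic projections such that*

$$d^2(x_n,C_1)\ge\varepsilon_n\frac{\log n}n\quad\text{for infinitely many }n .$$

*Proof.* Choose $N_0\le N_1<N_2<\cdots$ with $\sum_k\varepsilon_{N_k}<\infty$. Take the example of Theorem 4.4 for $N_k$, and rescale it so that $d^2(x_0,\Gamma)=\varepsilon_{N_k}/c$. Intersect the space and the three sets with the closed ball of radius $d(x_0,\Gamma)$ about $P_\Gamma x_0$. This ball is compact and convex. It contains all successive projections of $x_0$, so the orbit is unchanged.

The radii of these balls are square-summable. Their $\ell^2$-product is therefore compact, and it satisfies (2.1) by summation. Projections onto the product sets act coordinatewise, and the $k$-th factor gives the required inequality at $n=N_k$. □

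**Remark 4.6.** (i) For $l=3$, the order $n^{-1/2}$ of $d(x_n,x_{n+1})$ in (3.4) is optimal. Apply Lemma 4.1 with $H=\mathbb R$ and $\rho_j=-I$, and take $X=\mathbb R\times Y$. In (4.6), omit the index $k$ and the components $Q^-$, and put

$$Q_n^+=\omega^n,\qquad z_n^0=(-1)^nc_1/2,\qquad\tau^2=N(\omega-\kappa).$$

Then (4.5) holds and $z_{n-1}^3=z_n^0$, so (4.7) follows as before. We get $d^2(x_0,\Gamma)=O(N)$ and $d(x_N,x_{N+1})\ge c_1$.

(ii) The lower bound in (1.3) also holds for real-valued functions, which is the setting of [16]. Indeed, the resolvent of $M\,d(\cdot,C_j)$ equals $P_{C_j}$ at all points within distance $\lambda M$ of $C_j$, so for large $M$ the orbit is unchanged.

(iii) For $l\ge4$, the estimate (3.2) also needs a logarithm. Place the function $g=d^2(\cdot,C_1)/(2\lambda)$ before the three indicator functions of Theorem 4.4. Its resolvent sends $x$ to the midpoint of $[x,P_{C_1}x]$, so $\{x_n\}$ is unchanged. Hence

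$$g(J_\lambda^gx_N)=\frac{d^2(x_N,C_1)}{8\lambda}\ge\frac{c\log N}{8\lambda N}\,d^2(x_0,\Gamma).$$

## References

[1] D. Ariza-Ruiz, G. López-Acedo and A. Nicolae, *The asymptotic behavior of the composition of firmly nonexpansive mappings,* J. Optim. Theory Appl., **167** (2015), 409-429.

[2] M. Bačák, *The proximal point algorithm in metric spaces,* Israel J. Math., **194** (2013), 689-701.

[3] M. Bačák, *Old and new challenges in Hadamard spaces,* Jpn. J. Math., **18** (2023); numbering as in arXiv:1807.01355.

[4] C. Badea and D. Seifert, *Ritt operators and convergence in the method of alternating projections,* J. Approx. Theory, **205** (2016), 133-148.

[5] S. Banert, *Backward-backward splitting in Hadamard spaces,* J. Math. Anal. Appl., **414** (2014), 656-665.

[6] I.D. Berg and I.G. Nikolaev, *Quasilinearization and curvature of Aleksandrov spaces,* Geom. Dedicata, **133** (2008), 195-218.

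[7] M.R. Bridson and A. Haefliger, *Metric spaces of non-positive curvature,* Springer, Berlin, 1999.

[8] X. Cai and J. Diakonikolas, *Last iterate convergence of incremental methods and applications in continual learning,* arXiv:2403.06873.

[9] I. Evron, E. Moroshko, G. Buzaglo, M. Khriesh, B. Marjieh, N. Srebro and D. Soudry, *Continual learning in linear classification on separable data,* Proc. 40th Int. Conf. Machine Learning, 2023; arXiv:2306.03534.

[10] O. Güler, *On the convergence of the proximal point algorithm for convex minimization,* SIAM J. Control Optim., **29** (1991), 403-419.

[11] A. Lytchak and A. Petrunin, *Cyclic projections in Hadamard spaces,* J. Optim. Theory Appl., **194** (2022), 636-642.

[12] B. Martinet, *Régularisation d'inéquations variationnelles par approximations successives,* Rev. Française Informat. Recherche Opérationnelle, **4** (1970), 154-158.

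[13] S. Reich and R. Zalas, *Polynomial estimates for the method of cyclic projections in Hilbert spaces,* Numer. Algorithms, **94** (2023); arXiv:2205.13843.

[14] R.T. Rockafellar, *Monotone operators and the proximal point algorithm,* SIAM J. Control Optim., **14** (1976), 877-898.

[15] O. Shamir and T. Zhang, *Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes,* Proc. 30th Int. Conf. Machine Learning, 2013, 71-79.

[16] J. Tang, J. Zhu, S.S. Chang, M. Liu and X. Li, *A new modified proximal point algorithm for a finite family of minimization problem and fixed point for a finite family of demicontractive mappings in Hadamard spaces,* Nonlinear Funct. Anal. Appl., **25**(3) (2020), 563-577.
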